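# Learning Multi Tier-Based Strictly 2-Local Languages with Small Tiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The tiers used in linguistic analyses often contain only two or three symbols. This paper determines how much a bound on tier size helps in learning the *multi tier-based strictly 2-local* (MTSL-2) string languages over $n$ symbols. With two symbols per tier, polynomial time and data suffice. With three, every learner needs a sample of size $(n!)^{1-o(1)}$ in the worst case, and deciding whether a constraint belongs to the canonical grammar is PSPACE-complete. With four or more, the required sample size lies between $(n-6)!$ and $6\cdot n!$. This settles the data complexity of the whole class up to a polynomial factor and corrects the polynomial bound of Swanson (2025). Word boundary markers raise the figure for the whole class to $2^n n!$, again up to a polynomial factor, but leave the threshold between two and three symbols in place.

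## 1 Introduction

A theory of possible linguistic patterns should help explain why those patterns can be learned from little data. The *tier-based strictly 2-local* (TSL-2) languages (Heinz et al., 2011) do well in this respect, since they express long-distance dependencies and are efficiently learnable (Jardine and Heinz, 2016). On the textbook description of Latin dissimilation, for example, two occurrences of *l* must be separated by an *r*, which gives *militaris* but *floralis*. The grammar bans the factor *ll* on the tier {l, r}. A full language imposes many such constraints on different tiers, which leads to the class of *multi*-TSL-2 (MTSL-2) languages.

Swanson (2025) gives an algorithm, MTSL-BUFIA, which identifies this class in the limit by searching through tiers from small to large. The search can take exponential time, but Swanson points out that many analyses use tiers of at most three symbols, which should keep it short. This suggests a question. *If every tier is small, is the language easy to learn?*

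One might expect so. There are only $O(n^3)$ constraints on tiers of three symbols, and a learner can test them all. However, the learner can discard a false constraint only after seeing a grammatical string which violates it. I show that three-symbol tiers can interact so that the shortest such string has nearly factorial length, while two-symbol tiers cannot. The same threshold governs the time needed to decide what a grammar entails. Table 1 gives the results without boundary markers.

| Symbols per tier | Worst-case data for the best learner | Entailment |
|---|---|---|
| 2 | at most $3n^2$ | polynomial time |
| 3 | between $(n-O(\sqrt n))!$ and $6\cdot n!$ | PSPACE-complete |
| 4, or any larger bound | between $(n-6)!$ and $6\cdot n!$ | PSPACE-complete |

Table 1: The effect of tier size over an alphabet of $n$ symbols.

Section 2 gives definitions, and Section 3 reviews earlier work. Section 4 builds two counters from small tiers, and Section 5 illustrates them. Section 6 proves the bounds on data, Section 7 treats entailment, and Section 8 concludes.

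## 2 Preliminaries

### 2.1 Constraints and Width

Throughout, $\Sigma$ is an alphabet of $n$ symbols. As in Swanson's string model, there are no boundary markers until Section 6.3.

**Definition 2.1 (Constraint).** Let $a,b\in\Sigma$, possibly equal, and let $C\subseteq\Sigma\setminus\{a,b\}$. The *constraint* $(a,b\mid C)$ bans the 2-factor $ab$ on the tier $T=\{a,b\}\cup C$. A string *obeys* it if erasing all symbols outside $T$ leaves no substring $ab$. Its *width* is $|T|$.

This is Swanson's $\neg\langle ab,T\rangle$. I omit the braces around $C$. The following restatement is used throughout:

> A string obeys $(a,b\mid C)$ iff some symbol of $C$ occurs between every $a$ and every later $b$.

Indeed, if some such pair has no symbol of $C$ between its members, then a closest such pair is adjacent on the tier.

An *$a$-gap* is the substring strictly between two consecutive occurrences of $a$. Thus $(a,a\mid b,c)$, which has width three, says that every $a$-gap contains $b$ or $c$.

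**Definition 2.2 (MTSL-2).** A *grammar* $G$ is a set of constraints, and $L(G)$ is the set of strings obeying all of them. The class $\mathcal M_t$ consists of the languages with a grammar whose constraints have width at most $t$. The MTSL-2 languages are $\mathcal M_n$.

A set of strings obeys a constraint if all its members do, and *violates* it otherwise. A grammar $G$ *entails* the constraints which $L(G)$ obeys. The *canonical grammar* of $L(G)$ consists of the entailed constraints $(a,b\mid C)$ in which $C$ is minimal (Swanson, 2025).

### 2.2 Samples

**Definition 2.3 (Characteristic Sample).** A finite set $S\subseteq L$ is *characteristic* for a learner if the learner returns a grammar for $L$ on every input drawn from $L$ that includes $S$. Its *size* is the total length of its strings. A *learner for* $\mathcal M_t$ is one which has a characteristic sample for every $L\in\mathcal M_t$.

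This is the positive-data form of the criterion of de la Higuera (1997). No limit is placed on the learner's running time or on the form of its hypotheses.

**Definition 2.4 (Data Complexity).** A set $S\subseteq L$ is *$t$-sufficient* for $L$ if it violates every constraint of width at most $t$ that $L$ violates. Let $D_t(n)$ be the maximum, over $L\in\mathcal M_t$, of the size of a smallest $t$-sufficient set.

The next lemma shows that $D_t(n)$ is exactly what the best learner needs. It is a standard argument about tell-tale sets (Angluin, 1980) and intersection-closed classes (Helmbold et al., 1990).

**Lemma 1.** *Every characteristic sample of a learner for $\mathcal M_t$ is $t$-sufficient. Conversely, every finite $t$-sufficient set is characteristic for the learner which returns all constraints of width at most $t$ obeyed by its input.*

*Proof.* Suppose a characteristic sample $S$ for $L$ obeys a constraint of width at most $t$ which $L$ violates. Adding it to the grammar gives $L'\in\mathcal M_t$ with $S\subseteq L'\subsetneq L$. Let $S'$ be characteristic for $L'$. On input $S\cup S'$ the learner must return both $L$ and $L'$, a contradiction.

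For the converse, an input drawn from $L$ that contains a $t$-sufficient set obeys the same constraints of width at most $t$ as $L$ does. These include a grammar for $L$. □

For fixed $t$, the learner in Lemma 1 runs in polynomial time. For $t=n$, its output is equivalent to that of MTSL-BUFIA, which keeps only the minimal tiers.

## 3 Existing Approach: MTSL-BUFIA

McMullin et al. (2019) and Swanson (2024) learn a subclass of MTSL-2 in which tier symbols are suitably independent of other symbols. Swanson (2025) removes this restriction, and states that a sample of size $O(n^2+|G|)$ suffices (Lemma 2 and Theorem 1 there). The proof assembles the sample from strings of bounded length, but these need not belong to the target language. Identification in the limit is unaffected. The data bound, however, fails.

**Example 3.1.** Let $G$ consist of $(c,c\mid a_i,b_i)$ for $1\le i\le m$. This grammar is canonical and has size $O(m)$. Let $V$ contain exactly one symbol from each pair $\{a_i,b_i\}$. Then $L(G)$ violates $(c,c\mid \Sigma\setminus(V\cup\{c\}))$, and it does so only through $c$-gaps whose set of symbols is exactly $V$. By Lemma 1, a characteristic sample for MTSL-BUFIA contains at least $2^m$ gaps.

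This kind of obstruction, in which the target has too many sublanguages, is familiar (see, e.g., Kuriyama, 2026). It disappears when the learner is told that tiers are small, since $O(n^t)$ strings then suffice for fixed $t$. What remains is the length of those strings.

Long shortest strings are a known obstacle for context-free grammars (de la Higuera, 1997; Eyraud et al., 2016). They also arise in intersections of finite automata, whose emptiness problem is PSPACE-complete (Kozen, 1977) and has been studied for star-free subclasses (Arrighi et al., 2021). Those results do not limit the number of symbols each automaton can see, and I know of no earlier bounds on string length in terms of tier size.

Two older ideas are used below. The recency list of Section 6.1 is the *latest appearance record* of Gurevich and Harrington (1982). The counter of Section 4.3 stores a permutation in a sliding window, as shorthand universal cycles do (Holroyd et al., 2012), and advances it by a cyclic variant of the rotation method of Langdon (1967).

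## 4 Counting with Small Tiers

### 4.1 Runs

Fix two ordinary symbols $\alpha$ and $\omega$. A *run* of $G$ is a string $\alpha v\omega\in L(G)$ in which $v$ contains neither of them.

**Lemma 2.** *Let $G$ use at most $n$ symbols and have width at most $t$, where $t\ge2$. If $G$ has a run and all its runs have length at least $\ell$, then $D_t(n)\ge\ell$.*

*Proof.* The language violates $(\alpha,\omega\mid\varnothing)$, so a $t$-sufficient set contains a string with an $\alpha$ before an $\omega$. Since $L(G)$ is closed under substrings, this string contains a run. Symbols unused by $G$ lie on no tier and can be erased from that run. □

Negative examples would not help here, since the languages with and without $(\alpha,\omega\mid\varnothing)$ agree on all strings shorter than $\ell$.

Both counters use *numerals* $X=\{1,\dots,m\}$, where $m\ge3$, and separators $r,s$. Both contain the following *frame*:

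$$(r,r\mid s),\quad (s,s\mid r),\quad (\alpha,s\mid r),\quad (r,\omega\mid s),$$
$$(a,b\mid x)\quad\text{for } a\in\{\alpha,s\},\ b\in\{r,\omega\},\ x\in X.$$

The frame says exactly that a run has the form

$$\alpha\,B_0\;r\,Z_1\,s\;B_1\;\cdots\;r\,Z_N\,s\;B_N\,\omega,$$

where the *blocks* $B_i$ and *zones* $Z_i$ contain no separators, and every block contains every numeral.

### 4.2 Width Three

In the first counter, a numeral $k$ may overtake one smaller numeral at a time. Each overtaking must be paid for by an extra occurrence of $k+1$, and each such occurrence makes $k+1$ overtake many numerals in turn.

Take disjoint sets $A,A'$ of $\lceil\sqrt m\rceil$ new symbols each, called *tokens*. Give each $k\in\{2,\dots,m\}$ its own pair $(a_k,a'_k)\in A\times A'$. Different pairs may share one token. The grammar $G_3(m)$ consists of the frame and the following constraints, all of width at most three:

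1. $(\alpha,y\mid r)$, $(s,y\mid r)$ and $(y,y\mid r)$ for every token $y$.
2. $(a_k,a'_k\mid k+1)$ and $(a'_k,a_k\mid k+1)$ for $2\le k<m$.
3. $(k,k\mid i,j)$ for $i<j<k$, and $(k,k\mid j,a_k)$ and $(k,k\mid j,a'_k)$ for $j<k$.
4. $(1,1\mid r)$, $(2,\omega\mid 1)$, and $(\alpha,k\mid j)$ for $j<k$.

Call a $k$-gap *deficient* if it lacks a numeral smaller than $k$. Group 3 says that a deficient $k$-gap lacks only one smaller numeral and contains both $a_k$ and $a'_k$.

**Lemma 3.** *$G_3(m)$ has a run, and every run has length at least $(m-3)!$.*

*Proof.* Consider a run. Let $c_k$ be the number of occurrences of $k$, and let $e_k$ be the number of deficient $k$-gaps. The frame and $(1,1\mid r)$ give $c_1=N+1$.

By group 1, tokens occur only in zones, and each occurs at most once per zone. A $k$-gap cannot contain a whole block, so it meets at most one zone. If the gap is deficient, that zone contains $a_k$ and $a'_k$. For $k<m$ it then contains $k+1$, by group 2. Distinct deficient $k$-gaps contain distinct occurrences of $a_k$, so they give distinct zones. Since $k+1$ also occurs in every block,

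$$c_{k+1}\ge c_1+e_k\qquad(2\le k<m).$$

Now let $j<k$. There are $c_k-1$ gaps of $k$. By group 4, some $j$ precedes the first $k$, so at most $c_j-1$ of these gaps contain $j$. Hence at least $c_k-c_j$ lack it. No gap lacks two smaller numerals, so

$$e_k\ge\sum_{j<k}(c_k-c_j).$$

Some 1 also follows the last 2, which gives the stronger bound $e_2\ge c_2-c_1+1$. Combining these inequalities yields $c_3-c_2\ge1$ and

$$c_{k+1}-c_k\ge\sum_{2\le j<k}(c_k-c_j)\qquad(3\le k<m).$$

By induction, $c_2<c_3<\cdots<c_m$ and $c_{k+1}-c_k\ge(k-2)(c_k-c_{k-1})$. Therefore $c_m\ge(m-3)!$.

It remains to construct a run. Its blocks will be permutations of $X$, starting with $12\cdots m$. Say that *move $k$* is available in a block if some smaller numeral precedes $k$, and either $k=m$ or $k+1$ precedes all of $1,\dots,k$. The move writes the zone $a_k\,(k+1)\,a'_k$. It forms the next block by moving $k$ to just before the nearest smaller numeral on its left, and moving $k+1$ to the end. For $k=m$, the parts involving $k+1$ are omitted.

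Whenever a smaller numeral precedes $k$, moves with indices above $k$ can make move $k$ available. This follows by downward induction on $k$, the case $k=m$ being immediate. Moves above $k$ preserve the relative order of $1,\dots,k$. By the induction hypothesis, move $k+1$ can be prepared and made repeatedly, until no smaller numeral precedes $k+1$.

Apply this with $k=2$, make move 2, and stop. The resulting string obeys the frame and groups 1 and 4. It obeys group 2 because $a_k$ and $a'_k$ share a zone only in move $k$, and different zones have a block between them.

For group 3, consider the gaps created by move $k$.

- The numeral $k+1$ precedes all smaller numerals in the old block and follows them in the new one. Neither of its two gaps is deficient.
- For $l\ne k+1$, the $l$-gap contains the whole zone. It can lack a numeral $j<l$ only if $j\neq k+1$ and $j$ precedes $l$ in the old block but follows it in the new one. This happens only for $l=k$ and one $j$, and the zone supplies the required tokens. □

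### 4.3 Width Four

One more symbol per tier makes the $O(\sqrt m)$ tokens unnecessary. The second counter passes through all cyclic orders of $X$. A *turn* of a cyclic order reverses a contiguous stretch of the form $z,k,k+1,\dots,m$, where $z<k\le m$.

**Lemma 4.** *The least number of turns leading from the cyclic order $(m\cdots21)$ to $(12\cdots m)$ is $(m-1)!-1$.*

*Proof.* For $2\le l\le m$, delete the numerals above $l$, and let $d_l$ count the numerals strictly between $l$ and $l-1$, reading forward from $l$. Then $0\le d_l\le l-2$. Let the *rank* be the mixed-radix number $d_2d_3\cdots d_m$, where $d_l$ has radix $l-1$ and $d_m$ is least significant. The initial order has rank 0, and the final order has the maximum rank $(m-1)!-1$.

A turn leaves $d_l$ unchanged for $l<k$, and changes it from $l-2$ to 0 for $l>k$. If $z\ne k-1$, it increases $d_k$ by one, so the rank rises by exactly one. If $z=k-1$, it sets $d_k$ to 0, so the rank does not rise. This proves the lower bound.

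In any order other than $(12\cdots m)$, take the longest stretch $k,\dots,m$. The preceding numeral $z$ satisfies $z<k-1$, so a turn raising the rank is available. □

The grammar $G_4(m)$ uses two further symbols $p,q$. It consists of the frame and the following constraints, for all distinct $x,y\in X$ and all $k<m$:

5. $(x,x\mid y,r)$ and $(x,x\mid y,s)$.
6. $(k,r\mid k+1,p)$ and $(s,k\mid k+1,q)$.
7. $(p,s\mid x,y)$ and $(r,q\mid x,y)$.
8. $(\alpha,k\mid k+1)$ and $(k,\omega\mid k+1)$.

It has $m+6$ symbols and $O(m^2)$ constraints, each of width at most four.

**Lemma 5.** *$G_4(m)$ has a run, and every run has length at least $m!$.*

*Proof.* Consider a substring of a run that lacks $r$ or lacks $s$. By group 5, any two equal numerals in it have all the other numerals between them. Any $m$ consecutive numerals are therefore distinct, and the numerals repeat with period $m$. This applies to every block, to $B_{i-1}rZ_i$, and to $Z_isB_i$.

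Each block $B_i$ thus traces a cyclic order $\gamma_i$. By group 8, $\gamma_0=(m\cdots21)$ and $\gamma_N=(12\cdots m)$.

I claim that $\gamma_i$ equals $\gamma_{i-1}$ or results from it by one turn. Let $u$ be the sequence of numerals in $Z_i$. If $|u|\ge m$, the two orders are equal. Otherwise, the last $m$ numerals of $B_{i-1}$ are $uv$ and the first $m$ numerals of $B_i$ are $v'u$, where $v'$ is a rearrangement of $v$. If $|v|=1$, the orders are again equal.

So let $v=zv_0$, where $v_0$ begins with the numeral $y$. No $p$ follows this $y$ within $B_{i-1}$. Otherwise both $z$ and $y$ would be missing between that $p$ and the next $s$, against group 7. By group 6, every numeral $l<m$ in $v_0$ is therefore followed within $v_0$ by $l+1$. Starting from the least numeral $k$ in $v_0$, this forces $v_0=k\,(k+1)\cdots m$, and hence $z<k$.

Groups 6 and 7 are unchanged by reversing strings while exchanging $r$ with $s$ and $p$ with $q$. The mirror argument gives $v'=m\cdots(k'+1)\,k'\,z'$. Since $v'$ rearranges $v$, it follows that $k'=k$ and $z'=z$. This proves the claim. By Lemma 4 there are at least $(m-1)!$ blocks, each of length at least $m$.

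To construct a run, take a sequence of turns from Lemma 4, and let each block trace its cyclic order. Begin the first block with $m\cdots21$ and end the last with $12\cdots m$. For each turn, let $u$ list the remaining numerals in cyclic order, and join the two blocks as follows:

$$\cdots u\;z\;p\;k\cdots m\quad r\;u\;s\quad m\cdots k\;q\;z\;u\cdots$$

The frame and group 8 hold. Group 5 holds because the numerals in $B_{i-1}rZ_i$ and in $Z_isB_i$ are periodic. For $l<m$, the last $l$ before an $r$ is followed by $p$ or $l+1$ before that $r$. Only $z$ is missing between a $p$ and the next $s$. These two facts and their mirror images give groups 6 and 7. □

## 5 Example

For $m=3$, the first construction makes move 3 twice and then move 2:

$$\alpha\ 123\ \ r\,a_3a'_3\,s\ \ 132\ \ r\,a_3a'_3\,s\ \ 312\ \ r\,a_2\,3\,a'_2\,s\ \ 213\ \omega.$$

The numeral 3 travels the length of the block before 2 takes a single step.

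For $m=4$, the second construction visits all six cyclic orders:

$$4321\to4132\to4213\to4312\to4231\to4123.$$

The third turn reverses $134$, and is written $\cdots21\,p\,34\;r\,2\,s\;43\,q\,12\cdots$.

Suppose a string tries to jump from $4321$ directly to $4312$ by exchanging 2 and 1, as in $\cdots4321\;r\,43\,s\;1243\cdots$. No 2 lies between the last 1 and the $r$, so group 6 requires a $p$ there. Both 1 and 2 are then missing between this $p$ and the $s$, which violates group 7.

## 6 Exact Identification with Factorial Data

### 6.1 Arbitrary Width

The *recency list* of a string lists its distinct symbols in order of last occurrence. It determines the last symbol, if any, on every tier. Consequently, if $u_1$ and $u_1u_2$ have the same recency list, then every 2-factor on a tier of $u_1u_3$ also occurs on that tier of $u_1u_2u_3$. Such a $u_2$ can be *cut* from a string without leaving the language.

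**Lemma 6.** *$D_t(n)\le6\cdot n!$ for every $t$.*

*Proof.* Fix $L$ and a 2-factor $ab$. Call $V\subseteq\Sigma\setminus\{a,b\}$ an *intervener set* if $avb\in L$ for some $v$ whose set of symbols is $V$. The language violates $(a,b\mid C)$ iff some minimal intervener set is disjoint from $C$. It therefore suffices to take a shortest $avb$ for each $ab$ and each minimal $V$.

The prefixes of $av$ have distinct recency lists, since a cut would shorten $v$ without changing $V$. The nonempty prefixes containing exactly $j$ members of $V$ all contain the same ones, and their lists all begin with $a$. So there are at most $j!$ of them, and

$$|avb|\le1+\sum_{j=0}^{|V|}j!\le3\,|V|!.$$

The minimal sets form an antichain of subsets of an $n'$-element set, where $n'=n-|\{a,b\}|$. Every such antichain satisfies $\sum_V|V|!\,(n'-|V|)!\le n'!$ (Lubell, 1966). Summing over all 2-factors bounds the sample size by

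$$3n(n-1)(n-2)!+3n(n-1)!=6\cdot n!.\qquad\square$$

### 6.2 Width Two

**Lemma 7.** *$D_2(n)\le3n^2$. Moreover, entailment by grammars of width at most two is decidable in polynomial time.*

*Proof.* Such a grammar $G$ has only constraints of the forms $(a,b\mid\varnothing)$, possibly with $a=b$, and $(a,a\mid b)$. For $a\ne b$, the language violates $(a,b\mid C)$ iff $(a,b\mid\varnothing)\notin G$, in which case it contains the string $ab$.

Now put $V_a=\{b:(a,a\mid b)\in G\}$. Suppose some string of $L(G)$ has an $a$-gap. Keep its two endpoints and one occurrence of each member of $V_a$ between them. The resulting string $w_a$ is in $L(G)$, and it violates every $(a,a\mid C)$ that $L(G)$ violates. The strings $ab$ and $w_a$ have total length at most $2n(n-1)+n(n+1)\le3n^2$.

A string $w_a$ exists iff $V_a$ can be ordered between two $a$'s without violating a constraint $(x,y\mid\varnothing)$ of $G$. A topological sort decides this. So the sample can be computed in polynomial time, and $G$ entails exactly the constraints it obeys. □

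**Theorem 1.** *For $n\ge15$:*

- *$D_2(n)\le3n^2$;*
- *$(n-2\lceil\sqrt n\rceil-7)!\le D_3(n)\le6\cdot n!$;*
- *$(n-6)!\le D_t(n)\le6\cdot n!$ for every $t\ge4$.*

*Proof.* The upper bounds are Lemmas 6 and 7. The lower bounds follow from Lemma 2, using Lemma 3 with $m=n-2\lceil\sqrt n\rceil-4$ and Lemma 5 with $m=n-6$. □

### 6.3 Boundary Markers

Phonological grammars usually evaluate $w$ as $\rtimes w\ltimes$, with the markers present on every tier. A constraint $(a,b\mid C)$ may then have $a=\rtimes$ or $b=\ltimes$, and markers do not count toward its width. Write $D'_t(n)$ for the resulting data complexity. Lemma 1 and the cutting argument apply unchanged.

The proof of Lemma 7 no longer works, because a substring of a grammatical word need not be grammatical. Whole words must be shortened. The first step is to rewrite a string so that each symbol recurs at a steady rate.

**Lemma 8.** *Let $v$ have symbol set $Y$, and let $P$ and $Q$ list $Y$ in order of first and last occurrence in $v$. Some string $PxQ$ over $Y$, of length at most $n(n+2)$, obeys every constraint $(a,a\mid b)$ with $a,b\in Y$ that $v$ obeys.*

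*Proof.* Let $c_a$ count the occurrences of $a$ in $v$, and let brackets denote truth values in $\{0,1\}$. If $v$ obeys $(a,a\mid b)$, then counting the $b$'s between, before and after the $a$'s gives

$$c_b-c_a\ \ge\ -1+[b<_Pa]+[a<_Qb].\tag{$*$}$$

The right side is $-1$, 0 or 1. So $(*)$ stays true when the distinct values of the counts are replaced, in increasing order, by $3,4,5,\dots$. Make this replacement, so that $3\le c_a\le n+2$.

Choose numbers $f_a\in(0,1)$ increasing along $P$, and $g_a\in(0,1)$ increasing along $Q$. Let $\theta_a:[0,3]\to\mathbb R$ be linear between consecutive integers, with

$$\theta_a(0)=-f_a,\quad\theta_a(1)=1-f_a,\quad\theta_a(2)=c_a-1-g_a,\quad\theta_a(3)=c_a-g_a.$$

This function is strictly increasing. As time runs from 0 to 3, write $a$ whenever $\theta_a$ is an integer. For a generic choice of the numbers, no two symbols are written at once. The resulting string has $c_a$ occurrences of $a$. It spells $P$ during $[0,1]$ and $Q$ during $[2,3]$.

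Suppose $v$ obeys $(a,a\mid b)$, and put $\Delta=\theta_b-\theta_a$. This function is constant on $[0,1]$ and on $[2,3]$ and linear in between, so it is monotone. Also,

$$\lfloor\Delta(0)\rfloor=[b<_Pa]-1,\qquad\lfloor\Delta(3)\rfloor=c_b-c_a-[a<_Qb].$$

By $(*)$, the second value is at least the first, so $\lfloor\Delta\rfloor$ never decreases. From one occurrence of $a$ to the next, $\theta_a$ rises from an integer to its successor. Hence $\lfloor\theta_b\rfloor$ rises by at least one, and a $b$ is written in between. □

**Lemma 9.** *For every string $u$ there is a string $u'$ of length $O(n^4)$ with the same symbols, the same order of first occurrences, and the same order of last occurrences, which obeys every marker-free constraint of width at most two that $u$ obeys.*

*Proof.* Write $a\to b$ if $u$ obeys $(a,a\mid b)$. Protect the first $n$ and the last $n$ occurrences of each symbol. This leaves $O(n^2)$ maximal unprotected stretches. I replace them one at a time by strings of length $O(n^2)$.

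Let the current string be $u_1yu_2$, where $y$ is the next nonempty stretch. Let $Y$ contain the symbols of $y$ and everything reachable from them under $\to$. If $a\to b$ and $a$ occurs $j$ times in $u_1$, then $b$ occurs there at least $j-1$ times. The symbols of $y$ occur at least $n$ times in $u_1$, and every member of $Y$ is reached from one of them in at most $n-1$ steps. So all of $Y$ occurs in $u_1$, and likewise in $u_2$.

Replacing $y$ by a string over $Y$ therefore changes no first or last occurrence. In particular, it preserves all constraints $(a,b\mid\varnothing)$.

Let $P$ list $Y$ in order of last occurrence in $u_1$. Then $Py$ obeys $(a,a\mid b)$ whenever $a\in Y$ and $a\to b$. Lemma 8 gives a string $Py'$ which obeys these constraints and has the same recency list as $Py$. Here $y'$ has length $O(n^2)$ and contains all of $Y$. Replace $y$ by $y'$.

Let $a\to b$. If $a\in Y$, then on the tier $\{a,b\}$ the strings $u_1$ and $P$ end alike, as do $u_1y$ and $u_1y'$. So no factor $aa$ is created. If $a\notin Y$, every $a$-gap either avoids $y$ or contains it whole, and $y'$ contains every symbol of $y$. In both cases $(a,a\mid b)$ is preserved. □

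**Theorem 2.** *With boundary markers, $D'_2(n)=O(n^6)$, while the lower bounds of Theorem 1 still hold for $t\ge3$. For the whole class, $D'_n(n)$ is within a polynomial factor of $2^n n!$.*

*Proof.* The grammars of Section 4 and the proof of Lemma 2 remain valid, which gives the lower bounds for $t\ge3$.

For both upper bounds, take a word of $L$ violating a given constraint, and fix the two positions of a violation, which may be markers. They divide the rest of the word into at most three pieces.

At width two, replace each piece using Lemma 9. On a tier of at most two symbols, each piece keeps its first and last symbols and gains no 2-factor. The new word is in $L$ and still has the violation. There are $O(n^2)$ constraints, so $D'_2(n)=O(n^6)$.

At arbitrary width, cut within each piece until the prefixes of the word ending in that piece have distinct recency lists. The violation survives. There are at most $3\cdot n!$ recency lists and $(n+1)^22^n$ constraints, so $D'_n(n)=O(n^22^nn!)$.

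For the matching lower bound, let $m=n-6$ and $h=\lfloor m/2\rfloor$. Modify $G_4(m)$ by adding $\omega$ to the set $C$ of each constraint in group 5. Then add

$$(\rtimes,\ltimes\mid\omega),\qquad(\rtimes,\omega\mid\alpha),\qquad(\omega,\omega\mid\varnothing),$$

together with $(\omega,\ltimes\mid C)$ for every $C\subseteq X$ of size $m-h+1$.

Every word now has exactly one $\omega$. This $\omega$ ends a run of $G_4(m)$ and is followed by at least $h$ distinct numerals. Conversely, a run followed by any $h$-element set $V\subseteq X$, listed once, is grammatical. Indeed, for pairs of positions on opposite sides of $\omega$, group 5 is satisfied by $\omega$, and groups 6 and 8 are satisfied by the last block.

Thus the language violates $(\omega,\ltimes\mid X\setminus V)$, and it does so only in words whose set of numerals after $\omega$ is exactly $V$. An $n$-sufficient set therefore contains at least $\binom mh\ge2^m/(m+1)$ words, each of length at least $m!$. □

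## 7 Time Complexity

A canonical grammar records every entailed constraint in its most general form. Converting a given grammar to canonical form therefore requires deciding entailment, and this problem has the same threshold.

The reduction uses the following theorem of Gopalan et al. (2009). Given a 3-CNF formula and two satisfying assignments $\sigma_0,\sigma_1$, it is PSPACE-complete to decide whether flipping one variable at a time can lead from $\sigma_0$ to $\sigma_1$ through satisfying assignments. I assume that no clause contains a literal and its negation, and I repeat literals so that each clause has exactly three.

**Lemma 10.** *For grammars of width three, it is PSPACE-hard to decide whether $(\alpha,\omega\mid\varnothing)$ is entailed, or equivalently, whether it belongs to the canonical grammar.*

*Proof.* The alphabet contains $\alpha,\beta,\omega$ and all literals. Each clause $\ell_1\vee\ell_2\vee\ell_3$ also has its own symbols $p_i,e_i,f_i$ for $i=1,2,3$. The *pointer* $p_i$ will certify that $\ell_i$ is true. For each clause and $\{i,j,k\}=\{1,2,3\}$, impose:

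9. $(\bar\ell_i,p_i\mid\ell_i)$.
10. $(p_i,\bar\ell_i\mid f_i)$, $(p_i,f_i\mid e_i)$, $(f_i,\bar\ell_i\mid e_i)$ and $(e_i,e_i\mid p_j,p_k)$.

Choose for each clause an initial pointer whose literal is true under $\sigma_0$, and impose:

11. $(\alpha,\omega\mid\beta)$, and $(\alpha,\beta\mid p)$ for each initial pointer $p$.
12. $(\alpha,\beta\mid\ell)$ and $(\bar\ell,\beta\mid\ell)$ for each $\ell$ true under $\sigma_0$, and $(\bar\ell,\omega\mid\ell)$ for each $\ell$ true under $\sigma_1$.

Suppose there is a run. From its first $\beta$ onward, each prefix contains a literal of every variable and a pointer of every clause. The most recent literals define an assignment. This is $\sigma_0$ at $\beta$ and $\sigma_1$ at $\omega$, and each symbol changes at most one variable.

Each of these assignments satisfies the formula. Let $p_i$ be the most recent pointer of a clause, and suppose $\ell_i$ is false. If the last $\bar\ell_i$ precedes this pointer, constraint 9 supplies a later $\ell_i$, a contradiction. If it follows the pointer, group 10 supplies a subsequence $p_i\,e_i\,f_i\,e_i\,\bar\ell_i$ with another pointer of the clause between the two $e_i$'s. This contradicts the choice of $p_i$.

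Conversely, suppose a sequence of flips exists. Write $\alpha$, the literals true under $\sigma_0$, the initial pointers, and $\beta$. Consider a flip making $\ell$ false. Each clause containing $\ell$ has a literal $\ell_j$ which is true both before and after the flip. For each such clause and each $i$ with $\ell_i=\ell$, write $p_j\,e_i\,f_i\,p_j\,e_i$. Then write $\bar\ell$. After the last flip, write $\omega$.

Pointers are written only while their literals are true, so constraint 9 holds. Each $\bar\ell_i$ after $\beta$ is preceded by an $f_i$ with no $p_i$ in between. Each $f_i$ directly follows an $e_i$, and is followed by another before any literal. Each $e_i$ directly follows one of the other two pointers of its clause. So group 10 holds, and groups 11 and 12 are immediate.

A run therefore exists iff the sequence of flips does. The constraint $(\alpha,\omega\mid\varnothing)$ is entailed iff no run exists, and PSPACE is closed under complement. □

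**Theorem 3.** *For grammars of width at most two, entailment is in P without boundary markers and coNP-complete with them. For every width bound $t\ge3$, and for unbounded width, it is PSPACE-complete in both settings.*

*Proof.* A grammatical string violating a constraint can be guessed one symbol at a time, storing only its recency list and whether the violation has occurred. Nondeterministic polynomial space equals PSPACE (Savitch, 1970), so entailment is in PSPACE. Lemma 10 gives hardness, and Lemma 7 gives the polynomial case.

Now consider width two with markers. The replacement in Theorem 2 preserves the symbols of each piece, so it preserves a violation of any width. Non-entailment thus has a witness of length $O(n^4)$, and entailment is in coNP.

For hardness, take a 3-CNF formula. Impose $(\rtimes,\ltimes\mid x,\bar x)$ for each variable $x$. Give each clause $\ell_1\vee\ell_2\vee\ell_3$ new symbols $z_1,z_2,z_3$, with constraints $(\rtimes,\bar\ell_i\mid z_i)$ for each $i$ and

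$$(z_1,z_2\mid\varnothing),\qquad(z_2,z_3\mid\varnothing),\qquad(z_3,z_1\mid\varnothing).$$

Any two of the $z_i$ can occur in a suitable order, but all three cannot. In a grammatical word, any choice of one occurring literal per variable therefore satisfies the formula. Conversely, given a satisfying assignment, write the $z_i$ of the false literals in a permitted order, followed by the true literals. This word is grammatical.

So the formula is unsatisfiable iff the language is empty, that is, iff $(\rtimes,\ltimes\mid\varnothing)$ is entailed. □

## 8 Conclusion

A bound on tier size guarantees efficient learning of MTSL-2 exactly when the bound is at most two. Three symbols per tier already force $(n!)^{1-o(1)}$ data, and four come within a polynomial factor of the worst case for the whole class without markers. With 30 symbols and tiers of size four, a learner may need a string of length $24!>10^{23}$. By Lemma 1, MTSL-BUFIA needs no more data on any target than any other learner for MTSL-2, so this cost belongs to the class itself.

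The counters of Section 4 do not resemble attested patterns, and a linguistic theory will want to exclude them. Since three-symbol tiers are in common use, tier size alone cannot do so. A limit on how tiers overlap is a natural candidate, because every numeral in these counters lies on many tiers.

Two quantitative questions remain open. The first is whether $D_3(n)$ is also within a polynomial factor of $n!$. The second is the true exponent of $D'_2(n)$, which I have not tried to optimize.
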